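\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\enc{\mathbf{u}_{\rm enc}}
\def\dec{\mathbf{u}_{\rm dec}}
\def\bacc{\texttt{BACC}}
\def\x{\mathbf{x}}
\def\F{\mathcal{F}}
\def\Loss{\mathcal{L}_{\mathcal F}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}
\title{Random Stragglers Can Make Berrut Coded Computing More Accurate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate coded computing is built on the expectation that more returned results give a better estimate. We show that this can fail for Berrut Approximated Coded Computing (\bacc). We consider a fixed batch, quasi-uniform or Chebyshev decoder points, and $N$ servers that straggle with probability $p$, independently of each other and of the computed function. Our lower bounds also require a nondegenerate batch and an encoder point at distance of order $1/N$ from the nearest decoder point. For every fixed $p\in(0,1)$, \bacc{} converges in mean square for every continuous function, whereas for $p=0$ it diverges for some. For $p$ bounded away from $1$, its worst-case mean squared error over functions with a concave modulus of continuity $\omega$ has exact order $\omega(1/N)^2(1+\ln\min\{N,1/p\})^2$. For binary classifiers with a small fixed margin, the worst-case probability of a wrong label is $1$ without stragglers and $\exp(-\Theta(N^{1/3}))$ for fixed $p\in(0,1)$. Finally, on any fixed set of at most $N$ nodes, Berrut's interpolant has worst-case error at least of order $\ln N/N$ on Lipschitz functions at most points of the interval. Random stragglers remove this logarithm.
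\end{abstract}

\section{Introduction}
In coded computing, a master node sends combinations of its inputs to $N$ servers, so that it need not wait for the slow ones, called \emph{stragglers}. Algebraic schemes recover polynomial computations exactly once enough servers respond \cite{lcc}. Schemes for general functions settle for an approximation, which can be formed from any set of responses. They include \bacc{} \cite{bacc}, which uses Berrut's rational interpolant \cite{berrut}, and schemes based on splines \cite{letcc,gcc,bscc}.

Moradi and Maddah-Ali \cite{source} studied general coded computing when every server straggles independently with probability $p$. Although a constant fraction of the results is lost, they proved that for twice differentiable functions the squared error of \bacc{} is $\mathcal O(\log_{1/p}^4(N)N^{-2})$ with high probability. They obtained a faster rate for smoothing splines, which is developed further in \cite{gcc}. The analysis in \cite{source} bounds the damage that stragglers cause through the longest run of missing results.

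This suggests the opposite question: \emph{can random stragglers make the scheme more accurate than it is when every server responds?} Missing results carry no information, so one might expect the answer to be no. However, Berrut's decoder gives alternating signs to the results that it receives. Each straggler therefore reverses the relative sign of all results beyond it, and independent stragglers randomize the decoder.

We show that this randomization changes which functions \bacc{} can compute. The following statements concern a fixed batch and hold under the assumptions of Section~\ref{sec:problem}: a spacing condition for the upper bounds, and also a nondegeneracy condition for the lower bounds.
\begin{itemize}
\item For fixed $0<p<1$, \bacc{} converges in mean square for every bounded function that is continuous at the inputs. For $p=0$, it diverges for some bounded continuous function (Theorem~\ref{th:local}, Corollary~\ref{cor:cont}).
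\item We determine the order of the worst-case error for every concave modulus of continuity, uniformly for $p$ bounded away from $1$ (Theorem~\ref{th:law}). On Lipschitz functions, losing half of the results at random reduces the worst-case mean squared error by a factor of order $\ln^2N$ (Corollary~\ref{cor:opt}).
\item For classifiers with a small fixed margin, stragglers reduce the worst-case probability of a wrong label from $1$ to $\exp(-\Theta(N^{1/3}))$ (Theorem~\ref{th:class}).
\end{itemize}
Theorem~\ref{th:det}, which needs no spacing condition, shows that no deterministic choice of nodes gives the Lipschitz improvement at more than a vanishing fraction of the evaluation points.

The closest earlier results concern deterministic nodes. The Lebesgue constant of Berrut's interpolant grows logarithmically at equispaced nodes \cite{bos}. Szili and V\'ertesi \cite{szili} survey logarithmic lower bounds and divergence theorems, as well as a modified process that converges for all continuous functions. For equispaced nodes, Mascarenhas \cite{masc} proved the conjecture of Mastroianni and Szabados that the order $\ln N/N$ occurs for Lipschitz functions, and obtained the order $1/N$ when the derivative has bounded variation. Thus the divergence and the logarithm at $p=0$ are known phenomena. Our contribution is that random deletion removes both from the unmodified interpolant, together with the sharp rates. The idea that random sampling suppresses aliasing goes back at least to Shapiro and Silverman \cite{shapiro}.

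Sections~\ref{sec:prelim} and~\ref{sec:problem} describe the scheme and the model. Section~\ref{sec:main} states the results, Section~\ref{sec:sketch} explains the mechanism, and the Appendix contains complete proofs.

{\bf Notations:} We write $[n]=\{1,\dots,n\}$ and $\Omega=[-1,1]$. The norm $\norm{\cdot}$ is Euclidean, and $|Y|$ is the Lebesgue measure of $Y\subset\R$. The letters $C,c$ denote positive constants, independent of $N$ and of the computed function, that may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$.

\section{Preliminaries}\label{sec:prelim}
The master holds a batch $\x_1,\dots,\x_K\in\R^d$ and wants the values of $f:\R^d\to\R^m$ on it. It fixes \emph{encoder points} $\alpha_1<\dots<\alpha_K$ in $(-1,1)$ and \emph{decoder points} $\beta_1<\dots<\beta_N$ in $\Omega$. \bacc{} has three steps.
\begin{enumerate}
\item \textbf{Encoding:} The master sends $\enc(\beta_n)$ to server $n$, where
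\[
\enc(z)=\sum_{k=1}^K b_k(z)\x_k,\qquad b_k(z)=\frac{(-1)^k/(z-\alpha_k)}{\sum_{i=1}^K(-1)^i/(z-\alpha_i)}.
\]
This function has no real poles \cite{berrut}, so it is smooth and Lipschitz on $\Omega$. It satisfies $\enc(\alpha_k)=\x_k$.
\item \textbf{Computing:} Server $n$ evaluates $g(\beta_n)$, where $g:=f\circ\enc$.
\item \textbf{Decoding:} If the set of responding servers is $\F=\{v_1<\dots<v_s\}$, the master outputs $\hat f(\x_k):=\dec(\alpha_k)$, where
\begin{equation}\label{eq:dec}
\dec(z)=\sum_{i=1}^{s}\frac{(-1)^i\,g(\beta_{v_i})}{z-\beta_{v_i}}\Bigg/\sum_{i=1}^{s}\frac{(-1)^i}{z-\beta_{v_i}}.
\end{equation}
If $\F=\emptyset$, it outputs $0$.
\end{enumerate}
The signs in \eqref{eq:dec} alternate along the \emph{responding} servers. This makes $\dec$ Berrut's pole-free interpolant of the received results, which is the decoder to which the error analyses of \cite{bacc,source} apply.

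\section{Problem Formulation}\label{sec:problem}
Each server belongs to $\F$ independently with probability $q=1-p$. The function $f$ does not depend on $\F$. As in \cite{source}, the loss is
\[
\Loss(\hat f)=\frac1K\sum_{k=1}^K\big\|\hat f(\x_k)-f(\x_k)\big\|^2 .
\]
The batch and the encoder points stay fixed as $N$ grows. Let $\Delta_{\min}$ be the smallest gap between consecutive decoder points. Let $\Delta_{\max}$ be the largest gap, including the gaps to $\pm1$. Throughout, $B\ge2$ is a constant and $N\ge2B^2$.

\begin{assumption}\label{as:mesh}
We have $\Delta_{\max}\le B/N$ and $\Delta_{\min}\ge1/(BN^2)$. Every interval $[\beta_n,\beta_{n+1}]$ at distance at most $1/B$ from an encoder point has length at least $1/(BN)$.
\end{assumption}

For a suitable $B$, this covers both settings of \cite{source}. It is immediate for quasi-uniform points, for which $\Delta_{\max}/\Delta_{\min}$ is bounded. For the Chebyshev points $\beta_n=-\cos\frac{(n-1)\pi}{N-1}$, it follows from the formula $\beta_{n+1}-\beta_n=2\sin\frac{(2n-1)\pi}{2(N-1)}\sin\frac{\pi}{2(N-1)}$.

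The next assumption is used only for lower bounds. It excludes trivial cases, such as a batch of identical inputs, or every input being sent uncoded to some server.

\begin{assumption}\label{as:nondeg}
We have $K\ge2$, $\norm{\enc(z)-\enc(z')}\ge|z-z'|/B$ on $\Omega$, and $|\alpha_1-\beta_n|\ge1/(BN)$ for all $n$.
\end{assumption}

The condition on $\enc$ holds, for a suitable $B$, for every affinely independent batch. Indeed, away from the encoder points no $b_k$ vanishes and $b_1/b_2$ is a nonconstant M\"obius function. At $\alpha_k$, every $b_i$ with $i\ne k$ has a simple zero. Hence $\enc$ is injective with nonvanishing derivative. The last condition holds for Chebyshev decoder points and the usual choice $\alpha_1=-\cos\frac\pi{2K}$ whenever $2K\nmid N-1$. Asymptotic statements refer to any infinite set of values of $N$ on which the relevant assumptions hold with the same $B$.

We use two worst-case measures. Let $\omega\not\equiv0$ be concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. Let $H^\omega$ be the class of $f:\R^d\to\R$ with $|f|\le\omega(1)$ and $|f(\x)-f(\x')|\le\omega(\norm{\x-\x'})$. Define
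\[
\mathcal R_N(p,\omega)=\sup_{f\in H^\omega}\E\big[\Loss(\hat f)\big].
\]
A \emph{classifier with margin $\eta$} is a function $f:\R^d\to\{0,1\}$ that is constant on the ball of radius $\eta$ around each $\x_k$. The master assigns label $1$ to $\x_k$ if $\hat f(\x_k)>1/2$, and label $0$ otherwise. Let $\mathcal P_N(p,\eta)$ be the supremum, over these classifiers, of the probability that some label is wrong.

\section{Main Results}\label{sec:main}
The first theorem places no condition on the computed function.

\begin{theorem}\label{th:local}
Let Assumption~\ref{as:mesh} hold and let $0<p<1$. There is $C=C(B,p)$ such that, for every $f:\R^d\to\R^m$ and every $k\in[K]$,
\begin{equation}\label{eq:local}
\E\big\|\hat f(\x_k)-f(\x_k)\big\|^2\le C\sum_{n=1}^N\frac{\norm{g(\beta_n)-g(\alpha_k)}^2}{(1+N|\beta_n-\alpha_k|)^2}+p^N\norm{f(\x_k)}^2 .
\end{equation}
\end{theorem}

Without stragglers, the influence of a result decays like the inverse of its distance from $\alpha_k$, as for the Dirichlet kernel. The weights in \eqref{eq:local} decay like the inverse square, as for the Fej\'er kernel, and have bounded sum.

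\begin{corollary}\label{cor:cont}
Let Assumption~\ref{as:mesh} hold. If $p\in(0,1)$ is fixed, then $\E[\Loss(\hat f)]\to0$ for every $f$ that is bounded on $\enc(\Omega)$ and continuous at $\x_1,\dots,\x_K$. If $p=0$ and Assumption~\ref{as:nondeg} also holds, then $\limsup_N\Loss(\hat f)=\infty$ for some bounded continuous $f$.
\end{corollary}

The next theorem describes the transition between these two behaviors. With $1/0=\infty$, put
\[
\Lambda=1+\ln\min\{N,1/p\},\qquad \omega_N=\sup\{\norm{g(z)-g(z')}:z,z'\in\Omega,\ |z-z'|\le1/N\}.
\]

\begin{theorem}\label{th:law}
Let Assumption~\ref{as:mesh} hold and let $0\le p\le p_0<1$.
\begin{enumerate}
\item[(a)] There is $C=C(B,p_0)$ such that, for every $f:\R^d\to\R^m$,
\[
\E\big[\Loss(\hat f)\big]\le C\Lambda^2\omega_N^2+p^N\max_k\norm{f(\x_k)}^2.
\]
If $\delta\in(0,1)$ and $N\ge C\ln(2K/\delta)$, then $\Loss(\hat f)\le C\Lambda^2\omega_N^2\ln^2(2K/\delta)$ with probability at least $1-\delta$.
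\item[(b)] If Assumption~\ref{as:nondeg} also holds, then
\begin{equation}\label{eq:law}
\mathcal R_N(p,\omega)\asymp\omega(1/N)^2\big(1+\ln\min\{N,1/p\}\big)^2,
\end{equation}
with constants that depend only on $B$, $p_0$, the batch and the encoder points.
\end{enumerate}
\end{theorem}

For fixed $p\in(0,1)$ and Lipschitz $f$, such as a ReLU network, part (a) gives the rate $\mathcal O(N^{-2})$. The bound of \cite[Theorem~2]{source} needs two derivatives and has an additional factor $\log^4N$. Part (b) shows that the best straggler probability is positive.

\begin{corollary}\label{cor:opt}
Let Assumptions~\ref{as:mesh} and~\ref{as:nondeg} hold, and let $\omega(t)=t$. Then $\mathcal R_N(0,\omega)/\mathcal R_N(\frac12,\omega)\asymp\ln^2N$. Moreover, there is $p_1\in(0,\frac12)$ such that, for all large $N$, every $p\in[0,1]\setminus[p_1,1-p_1]$ satisfies $\mathcal R_N(p,\omega)>\mathcal R_N(\frac12,\omega)$.
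\end{corollary}

The gain is much larger for functions that are regular only near the inputs.

\begin{theorem}\label{th:class}
Let Assumptions~\ref{as:mesh} and~\ref{as:nondeg} hold. There is $\eta_0>0$ such that, for fixed $\eta\in(0,\eta_0]$, fixed $p\in(0,1)$ and all large $N$,
\[
\mathcal P_N(0,\eta)=1,\qquad e^{-CN^{1/3}}\le\mathcal P_N(p,\eta)\le e^{-cN^{1/3}}.
\]
The upper bound holds for every fixed $\eta>0$ under Assumption~\ref{as:mesh} alone.
\end{theorem}

One might try to obtain the same benefit by deleting a well-chosen set of results, or by moving the decoder points. For Lipschitz functions, this can succeed only at exceptional evaluation points.

\begin{theorem}\label{th:det}
Let $N\ge2$, and let $rg$ denote Berrut's interpolant of $g$ on an arbitrary nonempty set of at most $N$ points of $\Omega$. Let $W(x)$ be the supremum of $|rg(x)-g(x)|$ over $1$-Lipschitz functions $g:\Omega\to\R$. For every $\varepsilon\in(0,1)$,
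\[
\Big|\Big\{x\in\Omega:\ W(x)<\frac{\varepsilon^3\ln N}{144N}\Big\}\Big|\le28\varepsilon .
\]
\end{theorem}

\begin{remark}
The order of the quantifiers matters. By Theorem~\ref{th:det}, at most evaluation points, every straggler pattern is bad for some Lipschitz function. By Theorem~\ref{th:law}, every Lipschitz function is recovered with error $\mathcal O(1/N)$ under most patterns. A master whose servers are all reliable obtains the latter guarantee by discarding each result with probability $1/2$.
\end{remark}

\begin{remark}
These comparisons concern the \bacc{} decoder and its worst case over a class of functions. They do not say that stragglers help for each individual function, or for every decoder. Piecewise linear interpolation, for example, has no logarithmic loss to remove.
\end{remark}

\section{Proof Sketch}\label{sec:sketch}
{\bf (I) The error as a ratio.} Fix an encoder point $x$. On each side of $x$, number the decoder points outward. Let $t_j$ be the distance to the $j$th point, let $g_j$ be the value of $g$ there minus $g(x)$, and let $\xi_j=1$ if its server responds and $\xi_j=0$ otherwise. The error at $x$ is $A/D$, where each side contributes
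\[
\sum_j\xi_j\sigma_{j-1}\frac{g_j}{t_j}\ \text{ to }A,\qquad\sum_j\frac{\xi_j\sigma_{j-1}}{t_j}\ \text{ to }D,\qquad\sigma_j=(-1)^{\xi_1+\dots+\xi_j}.
\]
The denominator is a sum of nonnegative terms after consecutive results are paired, as in \cite{fh}. For $n\le cN$, it is at least $cN/n$ with probability at least $1-e^{-cn}$.

{\bf (II) Loss of sign memory.} Without stragglers, $\sigma_j=(-1)^j$. A sawtooth with $g_j=\gamma$ for odd $j$ and $g_j=0$ for even $j$ then makes $A$ a harmonic sum of order $\gamma N\ln N$. With stragglers, $\E\sigma_j=(2p-1)^j$. For small $p$, a function chosen in advance can therefore follow the signs for only about $1/p$ steps, which contribute $\gamma N\ln(1/p)$. A martingale inequality controls the remaining terms by the square root of a sum of squares, and this sum converges.

{\bf (III) The exponent $1/3$.} For a classifier with a margin, only distant points contribute to $A$, which is sub-Gaussian at scale $\sqrt N$. Reducing $D$ to order $N/n$ costs $e^{-\Theta(n)}$ in probability. Raising $A$ to the same order costs $e^{-\Theta(N/n^2)}$ for the worst classifier. The two costs balance at $n=N^{1/3}$.

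{\bf (IV) Fixed nodes.} Color the intervals between nodes alternately, and test the interpolant on a function that grows on one color and is constant on the other. This bounds $W(x)$ below by an integral of the ratios $D(x')/D(x)$. Symmetrizing in $x$ and $x'$ removes the unknown ratios, a device used for Lebesgue functions by Erd\H{o}s and Szabados \cite{erdos}.

\appendices
\section{Formal Proofs}

\subsection{Three Lemmas}
Fix $x=\alpha_k$ and put $e=\dec(x)-g(x)$. On either side of $x$, let $0<t_1<\dots<t_M$ be the distances to the decoder points strictly on that side. Define $g_j,\xi_j,\sigma_j$ as in Section~\ref{sec:sketch}, with $\sigma_0=1$, and put
\[
o_j=\frac{1-\sigma_j}2\in\{0,1\},\qquad a_j=\frac{g_j}{t_j},\qquad w_j=\frac1{t_j}-\frac1{t_{j+1}},
\]
with $a_{M+1}=0$ and $1/t_{M+1}=0$. We suppress the side from this notation. Since $\xi_j\sigma_{j-1}=o_j-o_{j-1}$, summation by parts gives, on the side $\pm$,
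\begin{equation}\label{eq:parts}
A_\pm:=\sum_{j=1}^M\xi_j\sigma_{j-1}a_j=\sum_{j=1}^Mo_j(a_j-a_{j+1}),\qquad
D_\pm:=\sum_{j=1}^M\frac{\xi_j\sigma_{j-1}}{t_j}=\sum_{j=1}^Mo_jw_j .
\end{equation}
Let $A=A_++A_-$ and $D=D_++D_-$.

\begin{lemma}\label{lem:ratio}
If $\F=\emptyset$, then $e=-g(x)$. If $x$ is the decoder point of a responding server, then $e=0$. In all other cases, $D>0$ and $e=A/D$. Also, $D_\pm$ is at most the reciprocal of the distance to the nearest responding point on its side, and is zero if there is none.
\end{lemma}
\begin{proof}
The first two cases are immediate. In \eqref{eq:dec}, the coefficients $(-1)^i/(x-\beta_{v_i})$ alternate in sign on each side of $x$. The two coefficients nearest to $x$ on opposite sides have the same sign. Subtracting $g(x)$ and cancelling this common sign gives $e=A/D$. The first responding point on a side has $o_j=1$, so $D>0$. The last claim is the bound for an alternating sum with decreasing terms.
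\end{proof}

Lemma~\ref{lem:ratio} holds for arbitrary nodes and any $x\in\Omega$. From now until the proof of Theorem~\ref{th:det}, Assumption~\ref{as:mesh} is in force. Put $n_*=\lfloor N/(2B^2)\rfloor\ge1$. Whenever the indices exist,
\begin{equation}\label{eq:geom}
\frac{j-1}{BN}\le t_j\le\frac{Bj}N,\qquad\text{and}\qquad t_{j+1}-t_j\ge\frac1{BN}\ \text{ for } j\le2n_* .
\end{equation}
For the first inequality, either $t_j>1/B$, or all $j-1$ preceding gaps have length at least $1/(BN)$. For the last, note that $t_j\le1/B$ when $j\le2n_*$. Fix a side with $M\ge(N-1)/2$ and call it the \emph{long side}. It has $M\ge2n_*+1$.

\begin{lemma}\label{lem:den}
For integers $1\le n\le n_*$,
\[
\Pr\Big(D<\frac{qN}{18B^3n}\Big)\le e^{-qn/8}.
\]
Moreover, $\E[(N/D)^4\mathbf 1_{D>0}]\le C(B,q)$.
\end{lemma}
\begin{proof}
On the long side, \eqref{eq:geom} gives $w_j\ge N/(9B^3n^2)$ for $j\le2n$. If $\xi_{2i}=1$, exactly one of $o_{2i-1},o_{2i}$ equals $1$. Hence
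\[
D\ge\frac N{9B^3n^2}\sum_{i=1}^n\xi_{2i}.
\]
By Chernoff's bound, the sum is below $qn/2$ with probability at most $e^{-qn/8}$.

Every $w_j$ is at least $1/(4BN^2)$, so $N/D\le4BN^3$ when $D>0$. The fourth moment is therefore at most $C\sum_{n\ge0}(n+1)^4e^{-qn/8}+(4BN^3)^4e^{-qn_*/8}$, which is bounded.
\end{proof}

\begin{lemma}\label{lem:parity}
Let $0<p<1$, $c_1,\dots,c_M\in\R^m$, and $V=(\sum_j\norm{c_j}^2)^{1/2}$. For $\lambda\ge0$,
\[
\Pr\Big(\Big\|\sum_{j=1}^M\sigma_jc_j\Big\|>\frac{(1+2\lambda)V}{2pq}\Big)\le2e^{-\lambda^2/2}.
\]
\end{lemma}
\begin{proof}
Put $\rho=2p-1$, so that $1-|\rho|\ge2pq$. The variables $\zeta_i=\sigma_i-\rho\sigma_{i-1}$ are martingale differences with $|\zeta_i|\le2$, and $\sigma_j=\rho^j+\sum_{i\le j}\rho^{j-i}\zeta_i$. Thus
\[
\sum_j\sigma_jc_j=\rho\,h_1+\sum_i\zeta_ih_i,\qquad h_i=\sum_{j\ge i}\rho^{j-i}c_j .
\]
Young's convolution inequality gives $(\sum_i\norm{h_i}^2)^{1/2}\le V/(2pq)$, which also bounds $\norm{\rho h_1}$. We now use Pinelis's inequality \cite[Theorem~3.5]{pinelis}: if martingale differences $X_i$ in a Hilbert space satisfy $\norm{X_i}\le s_i$ for constants $s_i$, then $\Pr(\norm{\sum X_i}>\lambda(\sum s_i^2)^{1/2})\le2e^{-\lambda^2/2}$. Taking $X_i=\zeta_ih_i$ and $s_i=2\norm{h_i}$ proves the lemma.
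\end{proof}

\subsection{Proof of Theorem~\ref{th:local}}
On each side, write $A_\pm=\xi_1a_1+A'_\pm$. If $\xi_1=1$, then $D\ge w_1\ge1/(2B^2t_1)$ by \eqref{eq:geom}. Hence $\norm{\xi_1a_1}\le2B^2\norm{g_1}D$.

Put $a'_1=0$ and $a'_j=a_j$ for $j\ge2$. Since $\xi_j\sigma_{j-1}=(\sigma_{j-1}-\sigma_j)/2$,
\begin{equation}\label{eq:Aprime}
A'_\pm=\frac12\sum_{j=1}^M\sigma_j(a'_{j+1}-a'_j).
\end{equation}
Integrating the tail bound of Lemma~\ref{lem:parity} gives $(\E\|A'_\pm\|^4)^{1/2}\le C\sum_{j\ge2}\norm{a_j}^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:den},
\[
\E\Big[\frac{\|A'_\pm\|^2}{D^2}\mathbf 1_{D>0}\Big]\le C\sum_{j\ge2}\frac{\norm{g_j}^2}{(Nt_j)^2}.
\]
Now $1+Nt_1\le1+B$, and $1+Nt_j\le(1+B)Nt_j$ for $j\ge2$. Both contributions are thus bounded by a constant times the sum in \eqref{eq:local}. The event $\F=\emptyset$ contributes $p^N\norm{f(\x_k)}^2$. \qed

\subsection{Proof of Theorem~\ref{th:law}}
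\emph{Part (a).} We may assume $\omega_N<\infty$. Subdividing intervals gives $\norm{g_j}\le(1+Nt_j)\omega_N$ and $\norm{g_j-g_{j+1}}\le(1+B)\omega_N$. For $j<M$,
\[
a_j-a_{j+1}=\frac{(t_{j+1}-t_j)a_j+g_j-g_{j+1}}{t_{j+1}}=w_j\Big(g_j+\frac{t_j(g_j-g_{j+1})}{t_{j+1}-t_j}\Big),
\]
while $a_M-a_{M+1}=w_Mg_M$. With \eqref{eq:geom} and Assumption~\ref{as:mesh}, these facts give
\begin{align}
\norm{a_j}&\le CN\omega_N&&(2\le j\le M),\label{eq:b1}\\
\norm{a_j-a_{j+1}}&\le CN\omega_N/j&&(2\le j<M),\label{eq:b2}\\
\norm{a_j-a_{j+1}}&\le Cj\,\omega_Nw_j&&(j\le\min\{n_*,M\}),\label{eq:b3}\\
\norm{a_j-a_{j+1}}&\le CN^2\omega_Nw_j&&(j\le M).\label{eq:b4}
\end{align}

Fix $1\le n\le n_*$ and put $n'=\min\{N,\lceil n/p^2\rceil\}$, with $n'=N$ if $p=0$. We split the sum $A_\pm=\sum_jo_j(a_j-a_{j+1})$ into three parts.

The terms with $j\le n$ have total norm at most $Cn\omega_ND$, by \eqref{eq:b3} and \eqref{eq:parts}.

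Next take the terms with $n<j\le n'$ and $j<M$, together with the term $j=M$ if $M>n$. By \eqref{eq:b1} and \eqref{eq:b2}, their total norm is at most $CN\omega_N(1+\ln(n'/n))\le CN\omega_N\Lambda$.

The remaining terms have $n'<j<M$. If there are any, then $n'<N$, so $p>0$ and $n'\ge n/p^2$. Their sum is
\[
\frac{a_{n'+1}-a_M}2-\frac12\sum_{n'<j<M}\sigma_j(a_j-a_{j+1}).
\]
The first term is bounded by \eqref{eq:b1}. By \eqref{eq:b2}, the coefficients in the second satisfy $V\le CN\omega_N/\sqrt{n'}\le CN\omega_Np/\sqrt n$. Apply Lemma~\ref{lem:parity} with $\lambda=\sqrt n$. The factors $p$ cancel, so this term has norm at most $CN\omega_N$ outside an event of probability $2e^{-n/2}$, with $C=C(B,p_0)$.

Adding the two sides and using Lemma~\ref{lem:den}, we obtain
\begin{equation}\label{eq:tail}
\Pr\big(\norm e>Cn\Lambda\omega_N\big)\le e^{-qn/8}+4e^{-n/2}\le5e^{-qn/8},\qquad1\le n\le n_* .
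\end{equation}
The choice $n=\lceil(8/q)\ln(5K/\delta)\rceil$ and a union bound over $k$ give the high-probability statement.

By \eqref{eq:b4}, $\norm e\le CN^2\omega_N$ whenever $\F\ne\emptyset$. Summing \eqref{eq:tail} therefore gives
\[
\E\big[\norm e^2\mathbf 1_{\F\ne\emptyset}\big]\le C\Lambda^2\omega_N^2+CN^4\omega_N^2e^{-qn_*/8}\le C\Lambda^2\omega_N^2 .
\]
Adding the contribution of $\F=\emptyset$ proves (a).

\emph{Part (b).} For $f\in H^\omega$, concavity and the Lipschitz continuity of $\enc$ give $\omega_N\le C\omega(1/N)$. Also $p^N\omega(1)^2\le p_0^NN^2\omega(1/N)^2$. The upper bound follows from (a).

For the lower bound, take $x=\alpha_1$ and $\gamma=\omega(1/N)/B^2$. Let $g$ be piecewise linear, with breakpoints at $x$ and at the first $2n_*$ decoder points of the long side. Let it equal $\gamma$ at those with odd index, and $0$ at the other breakpoints and outside their range. By \eqref{eq:geom} and Assumption~\ref{as:nondeg}, $g$ is $\gamma BN$-Lipschitz.

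The rule $f(\enc(z))=g(z)$ defines a $\gamma B^2N$-Lipschitz function on $\enc(\Omega)$. Extend it to $\R^d$ with the same Lipschitz constant by McShane's theorem, and truncate it to $[0,\gamma]$. Then
\[
|f(\x)-f(\x')|\le\omega(1/N)\min\{1,N\norm{\x-\x'}\}\le\omega(\norm{\x-\x'}),
\]
so $f\in H^\omega$.

Lemma~\ref{lem:ratio} and Assumption~\ref{as:nondeg} give $D\le2BN$. Hence $|e|\ge|A|/(2BN)$, including when $\F=\emptyset$. Since $\E[\xi_j\sigma_{j-1}]=q(2p-1)^{j-1}$ and $(2p-1)^2=1-4pq$,
\[
\E A=q\gamma\sum_{i=0}^{n_*-1}\frac{(1-4pq)^i}{t_{2i+1}}\ge\frac{q\gamma N}B\sum_{i=0}^{n_*-1}\frac{(1-4pq)^i}{2i+1}.
\]
All terms are nonnegative, and $(1-4pq)^i\ge1/2$ for $i\le1/(8p)$. This covers an initial segment of at least $\max\{1,\min\{N,1/p\}/(4B^2)\}$ terms, so the last sum is at least $c\Lambda$. Thus
\begin{equation}\label{eq:lower}
\E|e|\ge c\gamma\Lambda ,
\end{equation}
and $\E[\Loss(\hat f)]\ge(\E|e|)^2/K$ completes the proof. \qed

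\subsection{Proof of Corollary~\ref{cor:cont}}
By \eqref{eq:geom}, the weights $(1+N|\beta_n-\alpha_k|)^{-2}$ have sum at most $C(B)$. For any $\tau>0$, those with $|\beta_n-\alpha_k|>\tau$ have sum at most $1/(N\tau^2)$. Since $g$ is bounded, Theorem~\ref{th:local} gives
\[
\limsup_N\E\norm e^2\le C\sup_{|z-\alpha_k|\le\tau}\norm{g(z)-g(\alpha_k)}^2 ,
\]
and the right side tends to $0$ with $\tau$.

For $p=0$, the map $f\mapsto\hat f(\x_1)-f(\x_1)$ is a bounded linear functional on the Banach space of bounded continuous functions on $\R^d$. By \eqref{eq:lower}, its norm is at least $c\ln N$. The uniform boundedness principle gives the second claim. \qed

\subsection{Proof of Corollary~\ref{cor:opt}}
Apply \eqref{eq:law} with $p_0=1/2$. It gives the stated ratio and a bound $\mathcal R_N(\frac12,\omega)\le C_1N^{-2}$. It also gives $\mathcal R_N(p,\omega)>C_1N^{-2}$ for all $p<p_1$, if $p_1$ is small and $N$ is large.

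For $p$ near $1$, fix an integer $\ell$ with $\ell^2>2KC_1$. The function $f(\x)=\max\{0,\ell/N-\norm{\x-\x_1}\}$ belongs to $H^\omega$ when $N\ge\ell$. By Assumption~\ref{as:nondeg} and \eqref{eq:geom}, at most $2B^2\ell+2$ servers compute a nonzero value. If $p>1-p_1$ and $p_1$ is small, they all straggle with probability at least $1/2$, in which case $\hat f(\x_1)=0$. Hence $\mathcal R_N(p,\omega)\ge\ell^2/(2KN^2)>C_1N^{-2}$. \qed

\subsection{Proof of Theorem~\ref{th:class}}
\emph{Upper bound.} Since $\enc$ is Lipschitz, there is $\tau>0$, independent of the classifier, such that $g_j=0$ whenever $t_j\le\tau$. Thus $\sum_j|a_j|^2\le N/\tau^2$, and $a_1=0$ for large $N$. By \eqref{eq:Aprime} and Lemma~\ref{lem:parity}, $|A|\le C\sqrt{nN}$ outside an event of probability $4e^{-n/2}$. With Lemma~\ref{lem:den}, this gives
\[
\Pr\big(|e|>Cn^{3/2}N^{-1/2}\big)\le5e^{-qn/8},\qquad1\le n\le n_* .
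\]
A wrong label requires $|e|\ge1/2$. Take $n=\lfloor c_0N^{1/3}\rfloor$ with $c_0$ small, and sum over $k$.

\emph{A difficult classifier.} Take $x=\alpha_1$, and put
\[
\theta_1=\min\Big\{\frac14,\frac{\alpha_2-\alpha_1}{2B}\Big\},\qquad\theta_0=\theta_1e^{-4B^2},\qquad J=\{j\text{ odd}:\theta_0N\le j\le\theta_1N\}.
\]
Let $f$ be the indicator of the coded inputs that have index in $J$ on the long side. For large $N$ and $j\in J$, we have $\theta_0/(2B)\le t_j\le(\alpha_2-\alpha_1)/2$. These decoder points are therefore at distance at least $\theta_0/(2B)$ from every encoder point. By Assumption~\ref{as:nondeg}, $f$ has margin $\eta_0:=\theta_0/(4B^2)$ and $f(\x_1)=0$. Since $\enc$ is injective,
\[
A=\sum_{j\in J}\xi_j\sigma_{j-1}/t_j .
\]
If $p=0$, then $A\ge(N/B)\sum_{j\in J}1/j=(2B+o(1))N$, while $D\le2BN$. Hence $\hat f(\x_1)\ge1-o(1)$, and the label is wrong.

\emph{Lower bound for $0<p<1$.} Let $n=\lceil N^{1/3}\rceil$ and $j_0=\min J$, so that $j_0>n+1$ for large $N$. Write $A=\sigma_{j_0-1}Z$, where $Z$ depends only on the $\xi_j$ with $j\ge j_0$ on the long side. We claim that
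\begin{equation}\label{eq:Z}
\Pr(|Z|>BN/n)\ge e^{-Cn}.
\end{equation}

For $j\in J$, call the pair $(j,j+1)$ \emph{mixed} if $\xi_j+\xi_{j+1}=1$. For some $c_1>0$ and all large $N$, at least $c_1N$ pairs are mixed with probability at least $1/2$. Condition on such a set of mixed pairs and on all variables outside these pairs. Then each $\sigma_{j-1}/\sigma_{j_0-1}$ with $j\in J$ is fixed, and the first entries of the mixed pairs are independent fair bits. Thus $Z=z_0+S$, where $z_0$ is a constant and $S$ is a sum of at least $c_1N$ independent symmetric signs with coefficients $1/(2t_j)\ge1/4$.

Fix an integer $L>128B^2/c_1$. Split $S$ into $Ln$ sums $S_i$, each with at least $c_1N/(2Ln)$ terms. Since $\E S_i^4\le3(\E S_i^2)^2$, the Paley--Zygmund inequality and symmetry give $\Pr(S_i\ge\frac12(\E S_i^2)^{1/2})\ge3/32$. With probability at least $(3/32)^{Ln}$, we therefore have
\[
S\ge\frac{Ln}8\sqrt{\frac{c_1N}{2Ln}}=\sqrt{\frac{c_1LnN}{128}}>\frac{BN}n .
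\]
The same bound holds for $-S$. Choosing the sign that agrees with $z_0$ proves \eqref{eq:Z}.

Independently of $Z$, the $n$ nearest servers on each side (all of them, if there are fewer) straggle with probability at least $p^{2n}$. In that case $D\le2BN/n$, by Lemma~\ref{lem:ratio} and \eqref{eq:geom}. Neither this event nor the event in \eqref{eq:Z} involves $\xi_{n+1}$ on the long side, and changing that bit reverses the sign of $A$. Hence $\hat f(\x_1)=A/D>1/2$ with probability at least $\min\{p,q\}\,p^{2n}e^{-Cn}$. \qed

\subsection{Proof of Theorem~\ref{th:det}}
The nodes cut $\R$ into open intervals, which we color alternately. Let $E$ be the union of the intervals of one color and $O$ the union of the others. For $x\in E\cap\Omega$, formula \eqref{eq:parts} with all $\xi_j=1$ gives
\[
D(x)=\sum_{\pm}\sum_{j\text{ odd}}w_j=\int_O\frac{dt}{(t-x)^2}.
\]
Write $[x,t]$ for the interval between $x$ and $t$, in either order. The function $g(t)=|E\cap[x,t]|$ is $1$-Lipschitz, vanishes at $x$, and is constant on each interval of $O$. For this function, $a_j-a_{j+1}=w_jg_j$ for every odd $j$. Lemma~\ref{lem:ratio} therefore gives
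\begin{equation}\label{eq:test}
W(x)D(x)\ge\int_O\frac{|E\cap[x,t]|}{(t-x)^2}\,dt .
\end{equation}

Let $U$ be the union of the open intervals $I\subset(-3,3)$ with $|E\cap I|<\varepsilon|I|$. Every compact subset of $U$ is covered by finitely many such intervals with no point in more than two of them. Hence $|E\cap U|\le12\varepsilon$. For $x\in(-1,1)\setminus U$, approximation by open intervals and monotonicity in $|t-x|$ give
\begin{equation}\label{eq:dens}
|E\cap[x,t]|\ge\varepsilon\min\{|t-x|,2\}\qquad(t\in\R).
\end{equation}

Put $h=\varepsilon/N$ and $T=\varepsilon^3\ln N/(144N)$. Let $Y$ consist of the points of $(E\cap(-1,1))\setminus U$ that are at distance at least $h$ from all nodes and satisfy $W(x)<T$. This set is measurable, because $W$ is a supremum of continuous functions. We show that $|Y|\le\varepsilon$.

For $x\in Y$, $t\in O$ and $s=|x-t|$, we have
\begin{equation}\label{eq:kernel}
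\int_Y\frac{h\,dx'}{(x'-t)^2(|x-x'|+h)}\le\frac{12\min\{s,2\}}{s^2}.
\end{equation}
Indeed, where $|x'-x|<s/2$ the integrand is at most $4/s^2$, so this part contributes at most $4\min\{s,2\}/s^2$. The remaining part is empty if $s>4$. Otherwise, since $|x'-t|\ge h$, it contributes at most $(2/s)\int_{|u|\ge h}hu^{-2}du=4/s\le8\min\{s,2\}/s^2$.

Integrate \eqref{eq:kernel} over $t\in O$, and use \eqref{eq:test} and \eqref{eq:dens}. This gives
\[
h\int_Y\frac{D(x')}{D(x)}\,\frac{dx'}{|x-x'|+h}\le\frac{12T}\varepsilon\qquad(x\in Y).
\]
Now integrate over $x\in Y$ and symmetrize. Since $D(x')/D(x)+D(x)/D(x')\ge2$,
\begin{equation}\label{eq:energy}
h\iint_{Y\times Y}\frac{dx\,dx'}{|x-x'|+h}\le\frac{12T|Y|}\varepsilon .
\end{equation}

For $0<s\le1$, partition $\Omega$ into at most $3/s$ intervals of length at most $s$. By the Cauchy--Schwarz inequality, the pairs in $Y\times Y$ with $|x-x'|\le s$ have measure at least $s|Y|^2/3$. Since $1/(u+h)=\int_u^\infty(s+h)^{-2}ds$, the double integral in \eqref{eq:energy} is at least
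\[
\int_h^1\frac{s|Y|^2}{3(2s)^2}\,ds\ge\frac{|Y|^2\ln N}{12}.
\]
Hence $|Y|\le144NT/(\varepsilon^2\ln N)=\varepsilon$.

The points within distance $h$ of a node have measure at most $2\varepsilon$. Apart from these, each color contributes at most $12\varepsilon+\varepsilon$ to the set $\{W<T\}$. The total is at most $28\varepsilon$. \qed

\end{document}
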